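# One Recurrence for Provably Bounded-Optimal Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Russell and Subramanian (1995) showed how to construct the best possible program for an agent that runs a sequence of decision procedures under time pressure. For random deadlines, their proof develops a theory of performance profiles and then derives three separate dynamic programs. We obtain the same results, with the same running times, from one deletion argument and one recurrence. The idea is to count what a program *loses* by being interrupted. Exponential and uniform deadlines then become a single case, because a delay multiplies every term of the loss by the same factor. A uniform deadline with a short horizon needs no feasibility test, because programs that overrun the horizon can simply be overcharged. The proof is self-contained.

## 1. Introduction

An agent that must act in time cannot be required to find the best action. It can, however, be required to run the best program available to it. This property is called *bounded optimality*. The central claim of Russell and Subramanian (1995) is that programs with this property can be constructed, and their Theorems 1–6 establish it for an architecture that runs decision procedures one after another. Given $n$ procedures of total runtime $L$, the result is as follows.

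- *Fixed deadline or fixed time cost*: a single, explicitly identified procedure is bounded optimal.
- *Arbitrary stochastic deadline*: a bounded optimal program can be found in time $O(n^2L)$.
- *Exponential or long uniform deadline*: time $O(n^2)$ suffices.
- *Short uniform deadline*: time $O(n^3)$ suffices.

We prove all four statements. (Their subsequent results, on learning and on asymptotic optimality, are not our subject.) The proof rests on three observations:

1. The expected loss from interruption has one term for each procedure, and splitting off the first term gives a recurrence.
2. If the deadline density is proportional to $e^{-\beta t}$, with $\beta=0$ allowed, the clock drops out of that recurrence.
3. The recurrence does not require the density to have total mass one, so a short uniform density can be continued past its horizon.

Section 2 reviews earlier work and identifies what we borrow. Section 3 defines the model, and Section 4 contains the entire proof. An appendix gives two optional strengthenings.

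## 2. Historical Perspective

The term "bounded optimality" is due to Horvitz (1987). Anytime algorithms were introduced by Dean and Boddy (1988), and Russell and Zilberstein (1991) showed how a sequence of uninterruptible computations can serve as one.

Russell and Subramanian (1995) approach stochastic deadlines through five lemmas and a corollary on performance profiles and the ordering of sequences. They solve the general case with a table indexed by last procedure and finishing time. For the uniform and exponential cases, where they acknowledge Parr and Righter respectively, they begin afresh. Each case has its own value formula, its own identity for prepending a procedure, and its own update rule.

For short uniform deadlines they add a test that sequences fit within the horizon. The test depends on total runtime, whereas the table keeps only the best value for each pair of endpoints. One must therefore show that it is safe to discard a shorter sequence of lower value, a point they leave unaddressed. It does not arise in our proof.

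Zilberstein, Charpillet and Chassaing (1999) treat a known deadline distribution by dynamic programming in a Markov decision model. Delhay, Dauchet, Taillibert and Vanheeghe (1999) study uniform deadlines, and give a quadratic algorithm for long horizons.[^1] The case $\beta=0$ of our Equation 4 also has the form of the recurrences used for expanding-ring search (Chang & Liu, 2004) and for reserving processor time (Aupy et al., 2019).

Dynamic programming over quality and elapsed time is thus well established. From Russell and Subramanian we also take the idea of deleting useless procedures: our Lemma 1 combines their Lemma 3 and Corollary 1, and they too remove procedures that finish after the horizon. Our contribution is to derive every stochastic case from one loss formula, by the scaling and overcharging arguments of Sections 4.2.2 and 4.2.3.

## 3. Rules, Programs and Deadlines

Task environments in this model are episodic, and programs are ranked by their expected utility in one episode. We therefore describe a single episode.

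### 3.1 Specifying programs

There are $n$ decision procedures, or *rules*. Rule $i$ has an integer runtime $t_i\ge0$ and a real quality $q_i\ge0$, which is the expected utility of the action it recommends. We number the rules so that $q_1\le\dots\le q_n$, and put $q_0=0$ and $L=t_1+\dots+t_n$. We assume $L\ge1$, since otherwise rule $n$ alone is optimal.

**Definition 1** *A program is a finite sequence $s=(i_1,\dots,i_h)$ of rules, in any order and possibly with repetitions. Its $j$th entry finishes at time $T_j=t_{i_1}+\dots+t_{i_j}$, and $T_0=0$. Its reward at deadline $d$ is the largest $q_{i_j}$ with $T_j\le d$, or zero if there is none.*[^2]

### 3.2 Specifying performance

**Definition 2** *The value $V(s)$ of a program is:*

- *under a fixed deadline $d$, its reward at $d$;*
- *under a fixed time cost $c\ge0$, the quantity $\max_j q_{i_j}-cT_h$, where $s$ must be nonempty;*
- *under a stochastic deadline $D$ with distribution $\mu$ on $[0,\infty)$, its expected reward at $D$.*

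*A program is bounded optimal if no program has greater value.*

These are the values given by Equations 3–5 of Russell and Subramanian. A uniform deadline on $[0,H]$ is *long* if $H\ge L$ and *short* otherwise. As in their analysis, arithmetic operations and evaluations of the distribution function take unit time.

## 4. Constructing Bounded-Optimal Programs

### 4.1 Bounded optimality with fixed deadlines or fixed time cost

In both regimes a program is credited with the quality of at most one of its entries. Running that entry alone gives the same quality no later. Hence:

**Theorem 1** *Under a fixed deadline $d$, a rule of greatest quality among those with $t_i\le d$ is by itself bounded optimal; if there is no such rule, all programs have value zero. Under a fixed time cost $c$, a rule maximizing $q_i-ct_i$ is by itself bounded optimal.*

### 4.2 Bounded optimality with stochastic deadlines

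Call a program a *chain* if its entries strictly increase.

**Lemma 1** *Some chain ending in rule $n$ is bounded optimal.*

**Proof:** Given any program, append $n$ and then keep only the entries that exceed all earlier entries. No kept entry is delayed, and each deleted entry was preceded by a kept one of at least the same quality, so the reward does not fall at any deadline. The result is one of the finitely many chains ending in $n$, so the best of these is bounded optimal. $\square$

Let $s$ be a chain ending in rule $m$, and put $i_0=0$. (For the empty chain, $m=0$.) If $s$ finishes by the deadline, it earns $q_m$. If instead $T_{j-1}\le D<T_j$, it earns $q_{i_{j-1}}$. Therefore

$$V(s)=q_m-\sum_{j=1}^{h}(q_m-q_{i_{j-1}})\,\mu[T_{j-1},T_j). \tag{1}$$

We call the sum the *loss* of $s$. It still makes sense when $\mu$ is replaced by any measure $\nu$ that is finite on bounded intervals. For such a measure, define the least loss in getting from rule $k$ to rule $m$, starting at time $u$:

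$$R_m(k,u)=\min_{k=i_0<i_1<\dots<i_h=m}\ \sum_{j=1}^{h}(q_m-q_{i_{j-1}})\,\nu[u+T_{j-1},\,u+T_j). \tag{2}$$

Then $R_m(m,u)=0$. For $k<m$, splitting off the first term gives

$$R_m(k,u)=\min_{k<i\le m}\Big\{(q_m-q_k)\,\nu[u,u+t_i)+R_m(i,u+t_i)\Big\}. \tag{3}$$

Following the minimizing choices from $(k,u)=(0,0)$ produces a chain of least $\nu$-loss among those ending in $m$. It remains only to choose $\nu$ and $m$.

#### 4.2.1 General distributions

Take $\nu=\mu$ and $m=n$. By Lemma 1 and Equation 1, a chain of least loss is bounded optimal. Evaluate Equation 3 in decreasing order of $k$, for the integers $0\le u\le t_1+\dots+t_k$. Every entry consulted is already known, because $u+t_i\le t_1+\dots+t_i$ for $i>k$. There are $O(nL)$ entries, each costing $O(n)$.

**Theorem 2** *For any deadline distribution, a bounded optimal program can be found in time $O(n^2L)$.*

#### 4.2.2 Exponential and long uniform distributions

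Let $\nu$ have density $ae^{-\beta t}$ on $[0,\infty)$, where $a>0$ and $\beta\ge0$. Shifting an interval by $u$ multiplies its measure by $e^{-\beta u}$, so Equation 2 gives $R_m(k,u)=e^{-\beta u}R_m(k,0)$, with the same minimizers for every $u$. Equation 3 is therefore needed only at $u=0$, where it reads

$$R_m(k,0)=\min_{k<i\le m}\Big\{(q_m-q_k)\,\nu[0,t_i)+e^{-\beta t_i}R_m(i,0)\Big\}. \tag{4}$$

For a given $m$, this takes time $O(n^2)$.

For an exponential deadline of rate $\beta$, take $a=\beta$, so that $\nu=\mu$. For a long uniform deadline, take $\beta=0$ and $a=1/H$. Then $\nu$ agrees with $\mu$ on $[0,H]$, and every chain finishes by $L\le H$. In both cases the $\nu$-loss of a chain is its true loss, and we take $m=n$ as before.

**Theorem 3** *For an exponential or long uniform deadline, a bounded optimal program can be found in time $O(n^2)$.*

#### 4.2.3 Short uniform distributions

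Again let $\nu$ have density $1/H$ on all of $[0,\infty)$, and let $W(s)$ be the right side of Equation 1 with $\nu$ in place of $\mu$. Since $\nu\ge\mu$ and the coefficients $q_m-q_{i_{j-1}}$ are nonnegative, every chain satisfies $W(s)\le V(s)$. Equality holds if $s$ finishes by time $H$.

Some bounded optimal chain $s^*$ does finish by $H$, since entries finishing after $H$ earn nothing and can be dropped. So if $\hat s$ maximizes $W$ over *all* chains, then

$$V(\hat s)\ \ge\ W(\hat s)\ \ge\ W(s^*)\ =\ V(s^*),$$

and $\hat s$ is bounded optimal. To find it, solve Equation 4 for each $m=0,\dots,n$ and choose the $m$ that maximizes $q_m-R_m(0,0)$.

**Theorem 4** *For a short uniform deadline, a bounded optimal program can be found in time $O(n^3)$.*

This completes the proof of the four statements in Section 1.

### 4.3 An example

Russell and Subramanian consider three rules with qualities $0.2, 0.5, 0.7$ and runtimes $2, 5, 7$, under a deadline uniform on $[0,10]$. For $m=1,2,3$, the quantity $q_m-R_m(0,0)$ is $0.16$, $0.25$ and $0.21$. The optimal value is thus $0.25$, attained by their program $(1,2)$ and also by rule 2 alone. The chain $(1,2,3)$ overruns the horizon, and has $W=0.17$ although $V=0.25$. The overcharge is harmless because its useful part, $(1,2)$, is valued correctly.

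## 5. Conclusions and Further Work

The construction of bounded optimal programs needs one lemma, one expression for value and one recurrence. It needs no dominance theory for performance profiles, no ordering by runtime, no separate value formulas for particular distributions and no feasibility test.

The proof also explains the three running times. The basic problem costs $O(n^2)$. A factor $L$ is added when the clock must be remembered, and a factor $n$ when the last rule must be guessed. It would be interesting to know whether the same accounting helps when one rule can reuse the work of another, or when rules run on several processors.

## Appendix: Additional Proofs

Neither result here is used in Section 4. The first allows a uniform deadline to begin after time zero.

**Proposition 1** *For a deadline uniform on $[A,B]$, a bounded optimal program can be found in time $O(n^3)$, and in time $O(n^2)$ if $B\ge L$.*

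**Proof:** Define $W$ using the measure $\nu$ of density $1/(B-A)$ on $[A,\infty)$. Take a bounded optimal chain that finishes by $B$. As long as it has a second entry with $T_2\le A$, its first entry is never needed and can be deleted. By the argument of Section 4.2.3, it therefore suffices to maximize $W$ over the chains that have at most one entry or have $T_2>A$.

The former are evaluated directly. Among the latter, the least loss for first entries $i<j$ and last entry $m\ge j$ is

$$q_m\,\nu[0,t_i)+(q_m-q_i)\,\nu[t_i,t_i+t_j)+R_m(j,t_i+t_j).$$

The density is constant beyond $A$, so the last term is supplied by Equation 4 with $\beta=0$ and $a=1/(B-A)$. Trying all pairs $i,j$ costs $O(n^2)$ for each $m$. If $B\ge L$, we may start from the chain of Lemma 1, and only $m=n$ is needed. $\square$

The second result saves a factor of $n$ in each of the original bounds. It uses the standard lower-envelope technique (see Wagelmans, van Hoesel & Kolen, 1992). Guo, Wu and Yiu (2026) note the corresponding linear bound for the reservation recurrence, citing Wilber (1988).

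**Proposition 2** *Once the rules are sorted by quality, the bounds in Theorems 2, 3 and 4 can be reduced to $O(nL)$, $O(n)$ and $O(n^2)$ respectively.*

**Proof:** If $i<j$ and $t_j\le t_i$, replacing rule $i$ by rule $j$ in a program delays nothing and lowers no quality. After discarding all such rules $i$ in one backward pass, we may assume $t_1<\dots<t_n$.

For fixed $m$ and $u$, Equation 3 evaluates at $x=q_m-q_k$ the lower envelope of the lines

$$x\mapsto \nu[u,u+t_i)\,x+R_m(i,u+t_i),\qquad k<i\le m.$$

Each time $k$ decreases, one line is added, with slope no greater than that of any earlier line, and the evaluation point does not decrease.

Store, in left-to-right order, the lines forming the envelope to the right of the current evaluation point. A new line can displace lines only at the right end of this list, and advancing the point removes lines only at the left end. Each update takes constant time plus constant time per line removed, and each line is removed at most once. The total is $O(n)$ for each pair $(m,u)$.

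Theorem 2 uses at most $L+1$ such pairs, whose lists are maintained together as $k$ decreases. Theorem 3 uses one pair, and Theorem 4 uses $n+1$. $\square$

## References

Aupy, G., Gainaru, A., Honoré, V., Raghavan, P., Robert, Y., & Sun, H. (2019). Reservation strategies for stochastic jobs. In *Proc. IPDPS*.

Chang, N., & Liu, M. (2004). Revisiting the TTL-based controlled flooding search: Optimality and randomization. In *Proc. MobiCom*.

Dean, T., & Boddy, M. (1988). An analysis of time-dependent planning. In *Proc. AAAI-88*.

Delhay, A., Dauchet, M., Taillibert, P., & Vanheeghe, P. (1999). Maximization of the average quality of anytime contract algorithms over a time interval. In *Proc. IJCAI-99*.

Guo, B., Wu, J., Liu, I., Wu, C., Ning, L., & Yiu, S. M. (2026). Are exponential schedules best on average? arXiv:2605.09781.

Guo, D., Wu, J., & Yiu, S. M. (2026). The worst-case expected cost of asking language models in sequence. arXiv:2604.23577.

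Horvitz, E. J. (1987). Reasoning about beliefs and actions under computational resource constraints. In *Proc. Third Workshop on Uncertainty in Artificial Intelligence*.

Russell, S. J., & Subramanian, D. (1995). Provably bounded-optimal agents. *Journal of Artificial Intelligence Research*, 2, 575–609. arXiv:cs/9505103.

Russell, S. J., & Zilberstein, S. (1991). Composing real-time systems. In *Proc. IJCAI-91*.

Wagelmans, A., van Hoesel, S., & Kolen, A. (1992). Economic lot sizing: An $O(n\log n)$ algorithm that runs in linear time in the Wagner-Whitin case. *Operations Research*, 40, S145–S156.

Wilber, R. (1988). The concave least-weight subsequence problem revisited. *Journal of Algorithms*, 9, 418–425.

Zilberstein, S., Charpillet, F., & Chassaing, P. (1999). Real-time problem-solving with contract algorithms. In *Proc. IJCAI-99*.

[^1]: They also state an NP-hardness result for step-shaped quality functions; see the summary in B. Guo et al. (2026). We have not compared their formulation with the present one in detail. By Theorem 4 and Proposition 1, such a result cannot hold for uniform deadlines in the model of Section 3 unless P = NP.

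[^2]: A rule finishing exactly at the deadline counts as completed. The opposite convention differs only for distributions with atoms. It reduces to this one on replacing $D$ by $\lceil D\rceil-1$ and ignoring the event $D=0$, on which all programs then earn zero. Since finishing times are integers, only $\lfloor D\rfloor$ matters, so geometric deadlines and uniform deadlines on $\{0,\dots,H-1\}$ are covered by their continuous counterparts.
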